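# On Completeness without Large Support in Additive Instrumental Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a real regressor that is the sum of a function of the instrument and an independent error with a density. Bounded completeness is well understood when this function has full support. We give a necessary and sufficient condition when its support is bounded with nonempty interior, assuming only that the error has a finite moment of some positive order. The condition bears on the error alone, so a short support is as good as a long one. This conclusion fails under any moment condition weaker than all powers. For errors with finite variance, we also settle the case of a half-line. Finally, when the support is a bounded interval, we show that an instrumental regression function whose growth is of lower order than that moment is identified everywhere, on an explicit interval, or on no set of positive measure.

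**Keywords:** completeness, nonparametric identification, instrumental variables, limited support.

## 1 Introduction

A regressor $X$ is boundedly complete for an instrument $Z$ when the implication

$$\mathbb E[h(X)|Z]=0\ \text{ a.s.}\quad\Longrightarrow\quad h(X)=0\ \text{ a.s.}\tag{1.1}$$

holds for every bounded measurable $h$. Conditions of this kind replace the rank condition in nonparametric instrumental models (Newey and Powell, 2003; Blundell et al., 2007). They cannot be tested in general (Canay et al., 2013), which makes primitive characterizations valuable.

D'Haultfoeuille (2006) studies the additive model $X=\nu(Z)+\varepsilon$. Building on Ghosh and Singh (1966) and Mattner (1992, 1993), he obtains bounded completeness when the characteristic function of $\varepsilon$ has no zero and $\nu(Z)$ has full support. Actual instruments, however, usually have a limited range. Completeness is known to survive for normal errors (Newey and Powell, 2003) and under analyticity conditions (Hu and Shiu, 2018). To our knowledge, it has not been determined which errors allow a limited range, nor how wide that range must be.

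We answer both questions for a scalar regressor and an independent error that has a density and a finite moment of some positive order. If the support of $\nu(Z)$ is bounded and has an interior point, bounded completeness holds exactly when the characteristic function has no zero and a constrained version of its logarithmic integral is infinite. The support does not enter this condition. Thus either an arbitrarily small range suffices, or no bounded range does. The moment assumption is sharp for this conclusion. Under a finite variance, we also obtain the exact condition for a half-line, which is strictly weaker.

We then describe what is identified when the support is a bounded interval and completeness fails. For example, with a chi-square error, a regression function of polynomial growth is identified on the support of $\nu(Z)$ if the number of degrees of freedom is even. If that number is odd, it is identified on no set of positive measure.

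The closest mathematical results concern functions $h$ that are square integrable for the Lebesgue measure. For them, the question is the classical type problem, solved by Poltoratski (2013). The irrelevance of the length of the interval is then the alternative of Poltoratski (2019), which suggested ours. These results do not decide bounded completeness: they need no moment condition, whereas Proposition 2.3 shows that without one the alternative is false for bounded $h$. What is needed here is a form of Wiener's $L^1$ theorem for translates over an interval. Bruna et al. (2006) treat the converse question of which discrete sets of translates span $L^1$ for *some* kernel.

Section 2 states the characterizations, Section 3 applies them to instrumental regression, and Section 4 contains the proofs.

## 2 Main results

Let $X$ be real and let $Z$ be an arbitrary random element, with

$$X=\nu(Z)+\varepsilon.\tag{2.1}$$

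For bounded completeness, $X$ may be replaced on the left by any one-to-one measurable transformation of it. We omit covariates and do not treat several endogenous regressors. We use the following assumptions.

**A1.** $Z$ and $\varepsilon$ are independent.

**A2.** $\varepsilon$ has a density $f$.

**A3.** $\mathbb E|\varepsilon|^\alpha<\infty$ for some $\alpha>0$.

No smoothness or shape restriction is placed on $f$, and $\alpha$ may be arbitrarily small.

Let $S$ be the closed support of $\nu(Z)$. We write $\hat k(t)=\int e^{itx}k(x)dx$ and $\psi=\hat f$. For $\beta\ge0$, let $\mathcal H_\beta$ be the space of measurable $h$ such that $h(x)(1+|x|)^{-\beta}$ is bounded, functions equal almost everywhere being identified. We say that $X$ is *$\beta$-complete* for $Z$ if (1.1) holds on $\mathcal H_\beta$. The case $\beta=0$ is bounded completeness.

The benchmark is the following consequence of Wiener's theorem.

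**Proposition 2.1** *(Ghosh and Singh, 1966; D'Haultfoeuille, 2006) Suppose that (2.1) and A1–A2 hold and $S=\mathbb R$. Then $X$ is boundedly complete for $Z$ if and only if $\psi$ has no real zero.*

### 2.1 Bounded support case

For a function $g$ on $\mathbb R$, define

$$\langle g\rangle=\frac1\pi\int\frac{g(t)}{1+t^2}\,dt,\qquad \Lambda g(t)=\frac1\pi\int_0^\infty\frac{2g(t)-g(t+s)-g(t-s)}{s^2}\,ds.$$

The operator $\Lambda$ is the square root of $-d^2/dt^2$. When $\psi$ has no real zero, let $\Omega=\log(1/|\psi|)$ and

$$J(\psi)=\langle\Omega\rangle,\qquad I(\psi)=\sup\big\{\langle g\rangle:\ g\in C_c^\infty(\mathbb R),\ 0\le g\le\Omega,\ \Lambda g\le1\big\}.\tag{2.2}$$

The function $\Omega$ measures how strongly the error damps each frequency. Without the constraint $\Lambda g\le1$, the linear program defining $I(\psi)$ would have the value $J(\psi)$, so $I(\psi)\le J(\psi)$. The constraint limits the height of a bump to a multiple of its width. It therefore discounts damping that is confined to narrow bands of frequencies.

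**Theorem 2.2** *Suppose that (2.1) and A1–A3 hold, that $S$ is bounded with nonempty interior, and that $0\le\beta<\alpha$. Then $X$ is $\beta$-complete for $Z$ if and only if $\psi$ has no real zero and $I(\psi)=\infty$.*

The condition involves neither $S$ nor $\beta$. Widening the range of a bounded instrument thus never restores completeness. Conversely, once bounded completeness holds, it extends to all functions with growth of order less than $\alpha$.

The condition fails whenever $J(\psi)<\infty$. This covers all errors with $|\psi(t)|\ge c(1+|t|)^{-p}$, and all errors bounded on one side. For these errors, every stronger notion of completeness fails as well.

The next result shows that A3 cannot be weakened, for instance to a logarithmic moment.

**Proposition 2.3** *Let $\ell>0$, and let $\Theta\ge0$ be a measurable function on $[0,\infty)$ such that $\Theta(x)/(1+x)^\eta$ is bounded for every $\eta>0$. There is a positive density $f$, with $\psi>0$ and $\mathbb E\,\Theta(|\varepsilon|)<\infty$, that has the following property. Under (2.1) and A1, $X$ is boundedly complete for $Z$ when $S$ is an interval longer than $\ell$, and is not when $S$ is an interval shorter than $\ell$.*

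### 2.2 Unbounded support case

For a half-line, the constraint in (2.2) disappears. A second source of completeness also arises, when the instrument and the error are bounded on the same side.

**Theorem 2.4** *Suppose that (2.1) and A1–A2 hold, $\mathbb E\varepsilon^2<\infty$ and $S=[s,\infty)$. Then $X$ is boundedly complete for $Z$ if and only if $\psi$ has no real zero and one of the following holds:*

*1) $J(\psi)=\infty$;*

*2) $\varepsilon$ is bounded below and $\mathbb E\,e^{iz\varepsilon}\ne0$ whenever $\operatorname{Im}z>0$.*

The case of errors bounded below is a theorem of Nyman (1950). The case $S=(-\infty,s]$ follows by symmetry. For errors with finite variance, Proposition 2.1 and Theorems 2.2 and 2.4 therefore characterize bounded completeness for every nondegenerate connected support.

The three criteria are distinct. The Laplace density has no zero in its characteristic function, but $J(\psi)<\infty$. To separate $I$ from $J$, let $\gamma$ be the standard normal density and let $q$ be a Schwartz density with $\hat q\ge0$ supported in $[-1/4,1/4]$. Set

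$$f(x)=\frac12\gamma(x)+\frac12q(x)\Big(1+\sum_{n\ge1}\frac{\cos nx}{2n^2}\Big).$$

Then $\psi>0$, and $\psi(t)=e^{-t^2/2}/2$ at distance at least $1/4$ from the integers. Hence $J(\psi)=\infty$. On the other hand $\psi(n)\ge1/(8n^2)$ for integers $n\neq0$. By Fourier series, every smooth $2\pi$-periodic function of $v$ is then of the form $\mathbb E\,h(v+\varepsilon)$ with $h$ bounded. Completeness fails on short intervals, and so $I(\psi)<\infty$.

For most usual errors, $|\psi|$ is monotone on $[0,\infty)$ and the picture is simpler. The large support condition is then either superfluous or necessary.

**Corollary 2.5** *Suppose that (2.1) and A1–A3 hold and that $|\psi|$ is positive and nonincreasing on $[0,\infty)$.*

*1) If $J(\psi)=\infty$, then $I(\psi)=\infty$, and $X$ is boundedly complete for $Z$ whenever $S$ has an interior point.*

*2) If $J(\psi)<\infty$ and $f>0$, then $X$ is boundedly complete for $Z$ if and only if $S=\mathbb R$.*

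This special case is the counterpart of the classical theorems of Ingham (1934) and Levinson (1940).

## 3 Implications for the nonparametric instrumental regression

Consider the system

$$Y=\varphi(X)+U,\qquad X=\nu(Z)+\varepsilon,\qquad\mathbb E(U|Z)=0,\tag{3.1}$$

where $\varphi$ is known to lie in $\mathcal H_\beta$. The observationally equivalent functions are the $\varphi+h$ with $h\in\mathcal H_\beta$ and $\mathbb E[h(X)|Z]=0$. We say that $\varphi$ is *identified on* a Borel set $D$ if every such $h$ vanishes Lebesgue-almost everywhere on $D$.

Let $\mathcal C$ be the Cartwright class, which consists of the entire functions $F$ of exponential type with $\langle\log^+|F|\rangle<\infty$. A function on $\mathbb R$ is said to lie in $\mathcal C$ if it extends to such a function. For nonzero $F\in\mathcal C$, let

$$\Delta(F)=\Big[-\limsup_{y\to+\infty}\frac{\log|F(iy)|}{y},\ \ \limsup_{y\to+\infty}\frac{\log|F(-iy)|}{y}\Big].$$

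This is a nonempty compact interval. It equals $\{0\}$ when $F$ is a polynomial.

**Theorem 3.1** *Suppose that (3.1) and A1–A3 hold, $0\le\beta<\alpha$, and $S=[s_1,s_2]$ with $s_1<s_2$. Exactly one of the following cases occurs.*

*1) $\psi$ has no real zero and $I(\psi)=\infty$. Then $\varphi$ is identified on $\mathbb R$.*

*2) $1/\psi\in\mathcal C$. Let $\Delta(1/\psi)=[c_1,c_2]$. Then $\varphi$ is identified on $D$ if and only if, up to a null set, $D$ lies in the possibly empty interval $[s_1-c_1,\,s_2-c_2]$.*

*3) Neither condition holds. Then $\varphi$ is identified on no set of positive measure.*

Together with Corollary 2.5, this classifies the usual distributions.

| Distribution of $\varepsilon$ | Where $\varphi$ is identified |
|---|---|
| Normal, Student, logistic, stable with index $\ge1$ | on $\mathbb R$ |
| Centered Laplace, gamma with integer shape | exactly on $S$ |
| Uniform, lognormal, gamma with noninteger shape, stable with index $<1$ | on no set of positive measure |

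Even in the third case, some weighted averages of $\varphi$ are identified. Let $L^1_\beta$ be the space of functions with $\|k\|_\beta=\int|k(x)|(1+|x|)^\beta dx<\infty$.

**Proposition 3.2** *Under the assumptions of Theorem 3.1, suppose that $\psi$ has no real zero and $I(\psi)<\infty$. Let $k\in L^1_\beta$ be nonzero. If $\int\varphi k$ is identified, then $\hat k/\psi\in\mathcal C$ and $\Delta(\hat k/\psi)\subset[s_1,s_2]$. Conversely, $\int\varphi k$ is identified if $\hat k/\psi\in\mathcal C$ and $\Delta(\hat k/\psi)\subset(s_1,s_2)$.*

If in addition $\psi$ has no meromorphic extension to $\mathbb C$, no average with a nonzero compactly supported weight is identified, however wide the interval $S$ is.

## 4 Proofs

### 4.1 Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line, and $y=\operatorname{Im}z$. For $f\in L^1_\beta$ and $h\in\mathcal H_\beta$, the function

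$$Th(v)=\int h(v+e)f(e)\,de$$

is continuous. By A1, $\mathbb E[h(X)|Z]=0$ if and only if $Th=0$ on $S$. Since $f$ is real, we may allow complex $h$. If $\psi(t_0)=0$, then $h(x)=\cos t_0x$ satisfies $Th=0$ and is nonzero almost everywhere. This settles all cases in which $\psi$ has a real zero, and we assume from now on that it has none.

Let $Pg(z)=\pi^{-1}\int|y|\,|z-s|^{-2}g(s)\,ds$ be the Poisson integral, so that $Pg(i)=\langle g\rangle$. Let $\mathcal B_a$ be the space of entire functions of exponential type at most $a$ that are bounded on $\mathbb R$. Let $\mathcal E_a=\{\hat\kappa:\kappa\in C_c^\infty(-a,a)\}$. By the Paley–Wiener theorem, $\mathcal B_a\mathcal E_b\subset\mathcal E_{a+b}$.

We use four classical facts.

**F1** (Wiener's theorem with weights; Beurling, 1938). If $f\in L^1_\beta$, $\hat f$ has no real zero, $h\in\mathcal H_\beta$ and $Th=0$ on $\mathbb R$, then $h=0$.

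**F2** (see de Branges, 1968, Chapter 1, and Levin, 1996, Lecture 16). An entire function $F$ lies in $\mathcal C$ if and only if $\log^+|F|$ has a harmonic majorant in the upper and in the lower half-plane (Krein's theorem). The class $\mathcal C$ is stable under products, complex translations, and quotients that are entire. One has $\Delta(FG)=\Delta(F)+\Delta(G)$. For compactly supported $k$, $\Delta(\hat k)$ is the convex hull of the support of $k$. The type of $F\in\mathcal C$ is the least $a$ with $\Delta(F)\subset[-a,a]$, and

$$\log^+|F(z)|\le P[\log^+|F|](z)+a|y|.\tag{4.1}$$

**F3** (Beurling and Malliavin, 1962). For $G\in\mathcal C$ and $\eta>0$, there is a nonzero $M\in\mathcal B_\eta$ such that $MG$ is bounded on $\mathbb R$. By starting from $\eta/2$, dividing out a zero and multiplying by an element of $\mathcal E_{\eta/2}$, we may require that $M\in\mathcal E_\eta$, that $MG$ decrease rapidly on $\mathbb R$, and that $M$ be nonzero at a prescribed point.

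**F4** (Ingham, 1934). Let $\omega\ge0$ be nondecreasing with $\int_1^\infty\omega(t)t^{-2}dt<\infty$. Every open interval supports a nonzero $u\in C_c^\infty$ with $|\hat u(t)|\le e^{-\omega(|t|)}$.

We also need a local bound. Let $\Phi\ge0$ be subharmonic on $\mathbb C$, with $\Phi\le Pq+a|y|$ off $\mathbb R$ for some $q\ge0$. Then

$$\Phi(z)\le C\big(Pq(t+i)+a\big)\qquad\text{for } t\in\mathbb R,\ |z-t|\le3.\tag{4.2}$$

Indeed, $\Phi(z)$ is at most the mean of $\Phi$ over the unit disc centered at $z$. The mean over that disc of the Poisson kernel at $s$ is at most $C/(1+(s-t)^2)$.

The next two lemmas relate the constraint in (2.2) to entire functions.

**Lemma 4.1** *Let $\Phi\ge0$ be continuous and subharmonic on $\mathbb C$, with $\langle\Phi\rangle<\infty$ and $\Phi\le P\Phi+a|y|$. Let $g$ be the convolution of $\Phi|_{\mathbb R}$ with a smooth probability density supported in $[-1,1]$. Then $\Lambda g\le a$.*

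*Proof.* The horizontal convolution of $\Phi$ with this density is subharmonic, equals $g$ on $\mathbb R$, and is at most $Pg+a|y|$. Since $g$ is smooth,

$$Pg(t+x+iy)=g(t)+g'(t)x-\Lambda g(t)|y|+o(|x|+|y|).$$

The mean value inequality on the circle of radius $r$ around $t$ gives $0\le(2r/\pi)(a-\Lambda g(t))+o(r)$. ∎

**Lemma 4.2** *Let $b>0$, and let $g\ge0$ be smooth with $\langle g\rangle<\infty$ and $\Lambda g<b$. There is $G\in\mathcal C$ such that, for $y\ne0$,*

$$\big|\log|G(z)|-Pg(z)-b|y|\big|\le\log\frac{3(1+|z|^2)}{|y|}.$$

*Proof.* We use the standard device of rounding a mass distribution to integers (Koosis, 1992), written with Krein's shift formula as in Makarov and Poltoratski (2005).

Let $A$ be analytic in the upper half-plane with real part $Pg+by$. It is smooth up to $\mathbb R$. On $\mathbb R$, set $\theta=-\operatorname{Im}A/\pi$. The Cauchy–Riemann equations give $\theta'=(b-\Lambda g)/\pi>0$. Let $\xi=\theta-\lfloor\theta\rfloor$ and

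$$Q(z)=\exp\int\Big(\frac1{s-z}-\frac s{1+s^2}\Big)\xi(s)\,ds,\qquad G=e^AQ.$$

Outside the discrete set $\theta^{-1}(\mathbb Z)$, the function $G$ extends continuously to $\mathbb R$ with argument $-\pi\lfloor\theta\rfloor$, so it is real there. At a point $s_0$ of that set, $\xi$ jumps by $-1$, which gives $G(z)=O(|z-s_0|)$. By reflection, $G$ extends to an entire function.

The argument of $Q$ is $\pi P\xi\in(0,\pi)$, and $|Q(i)|=1$. Thus $Q$ and $-1/Q$ both map the upper half-plane into itself. By the Nevanlinna representation, each has modulus at most

$$1+|z|+(1+|z|^2)/y\le3(1+|z|^2)/y.$$

This proves the estimate. Finally, $\operatorname{Re}A+\log|Q+i|$ is a harmonic majorant of $\log^+|G|$ in the upper half-plane. By symmetry and F2, $G\in\mathcal C$. ∎

Lastly, for a continuous function $w$ of polynomial growth, define

$$\mathcal Lw(z)=\int_0^\infty w(v)e^{-izv}dv\quad(y<0),\qquad\mathcal Lw(z)=-\int_{-\infty}^0w(v)e^{-izv}dv\quad(y>0).$$

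Write $w_m(v)=\int w(v+s)m(s)ds$. For $m\in C_c^\infty$, Fubini's theorem gives, in both half-planes,

$$\mathcal Lw_m(z)=\hat m(z)\mathcal Lw(z)-\int m(s)\int_0^sw(v)e^{iz(s-v)}dv\,ds.\tag{4.3}$$

### 4.2 Theorem 2.2

Fix $a>0$ and $0\le\beta<\alpha$, and let

$$\mathcal N=\{h\in\mathcal H_\beta:\ Th=0\text{ on }[-a,a]\}.$$

For $F=\hat\kappa\in\mathcal E_a$, set $\|F\|_*=\|\kappa*f\|_\beta$. Note that $\|F\|_*\ge\sup_{\mathbb R}|F\psi|$. Since $\int h\,(\kappa*f)=\int\kappa\,Th$, the Hahn–Banach theorem gives

$$\overline{\{\kappa*f:\hat\kappa\in\mathcal E_a\}}=\Big\{k\in L^1_\beta:\int hk=0\text{ for all }h\in\mathcal N\Big\}.\tag{4.4}$$

We first show that a failure of completeness controls the whole unit ball of $\|\cdot\|_*$. The first part of the proof is the classical argument of weighted approximation (Koosis, 1988, Chapter VI; Borichev and Sodin, 2011).

**Lemma 4.3** *Suppose that $\mathcal N\ne\{0\}$, and let*

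$$\Phi(z)=\sup\{\log^+|F(z)|:F\in\mathcal E_a,\ \|F\|_*\le1\}.$$

*Then $\Phi$ is continuous, $\langle\Phi\rangle<\infty$ and $\Phi\le P\Phi+a|y|$. Moreover, there is $G\in\mathcal C$ such that $e^{\Phi(z)}\le|G(t)|$ whenever $t\in\mathbb R$ and $|z-t|\le3$.*

*Proof.* Take a nonzero $h\in\mathcal N$ and let $u=Th$. By F1, $u\not\equiv0$. Let $F=\hat\kappa\in\mathcal E_a$ with $\|F\|_*\le1$. Then

$$|u_\kappa(v)|=\Big|\int h(v+x)(\kappa*f)(x)dx\Big|\le C(1+|v|)^\beta.$$

Since $u=0$ on $[-a,a]$, (4.3) reduces to $\mathcal Lu_\kappa=F\mathcal Lu$. Hence $|F\mathcal Lu|\le C$ on the lines $y=\pm1$.

The function $\mathcal Lu$ is not identically zero in at least one half-plane. The two cases are symmetric, and we take the upper one. As $\mathcal Lu$ is bounded and analytic for $y>1/2$, the function $q(t)=\log^+(C/|\mathcal Lu(t+i)|)$ satisfies $\langle q\rangle<\infty$. By (4.1),

$$\log^+|F(z+i)|\le Pq(z)+a|y|.$$

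By (4.2), these functions $F$ are locally uniformly bounded, hence locally equicontinuous. So $\Phi$ is continuous and subharmonic. Taking $z=t-i$ gives $\langle\Phi\rangle\le Pq(2i)+a<\infty$. Applying (4.1) again gives $\Phi\le P\Phi+a|y|$.

Let $g$ be given by Lemma 4.1, and let $G_0$ be given by Lemma 4.2 with $b=a+1$. By (4.2) and Harnack's inequality, there is an integer $n$ such that $\Phi(z)\le nPg(t+i)+C$ for $|z-t|\le3$. Also $e^{Pg(t+i)}\le3(2+t^2)|G_0(t+i)|$. We can therefore take $G(z)=C\big((2+z^2)G_0(z+i)\big)^n$. ∎

The next lemma is the core of the paper.

**Lemma 4.4** *$\mathcal N\neq\{0\}$ if and only if $I(\psi)<\infty$.*

*Proof.* Suppose first that $I(\psi)<\infty$. Let $F\in\mathcal E_a$ satisfy $|F\psi|\le1/2$ on $\mathbb R$. On the real line, $\log^+|F|$ has compact support and is at most $(\Omega-\log2)^+$. Since $\Omega$ is continuous, every sufficiently fine mollification $g$ of $\log^+|F|$ satisfies $g\le\Omega$. By (4.1) and Lemma 4.1, $g/(1+a)$ is admissible in (2.2). Therefore

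$$\langle\log^+|F|\rangle\le(1+a)I(\psi).$$

By (4.1), (4.2) and homogeneity, for every compact $K\subset\mathbb C$ we obtain $\sup_K|F|\le C_K\|F\|_*$ on $\mathcal E_a$. So $\hat k/\psi$ extends to an entire function for every $k$ in the space (4.4). That space therefore omits every nonzero $k$ with $\hat k\in C_c^\infty$, and $\mathcal N\ne\{0\}$.

Conversely, suppose that $\mathcal N\ne\{0\}$, and take $\Phi$ and $G$ from Lemma 4.3. We proceed in three steps.

*Step 1: the norm $\|\cdot\|_*$ is dominated by a weighted uniform norm.*

Take $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\sum_{n\in\mathbb Z}\chi(t-n)=1$. For $F=\hat\kappa\in\mathcal E_a$, define $\kappa_n$ by $\hat\kappa_n=\chi(\cdot-n)F$, and let $k_n=\kappa_n*f$. Then $\kappa*f=\sum_nk_n$ in $L^1_\beta$. Put

$$H_n=\max_{|z-n|\le2}e^{\Phi(z)},\qquad m_n=\max_{t\in[n-1,n+1]}|F(t)\psi(t)|.$$

By Cauchy's estimates, the derivative of order $j$ of $\hat\kappa_n$ is bounded by $C_jH_n\|F\|_*$. Integration by parts and A3 then give

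$$\|k_n\|_\alpha\le\|\kappa_n\|_\alpha\|f\|_\alpha\le CH_n\|F\|_*.$$

By Fourier inversion, $\sup|k_n|\le m_n$. Splitting the integral at $1+|x|=R$, we get

$$\|k_n\|_\beta\le2R^{1+\beta}m_n+CR^{\beta-\alpha}H_n\|F\|_*.$$

Choose $R^{\alpha-\beta}=C_0(1+n^2)H_n$, with $C_0$ so large that the last terms sum over $n$ to at most $\|F\|_*/2$. For an integer $j\ge(1+\beta)/(\alpha-\beta)$, it follows that

$$\|F\|_*\le C\sum_n(1+n^2)^jH_n^jm_n.$$

Now $H_n\le|G(t)|$ for $|t-n|\le1$. Hence

$$\|F\|_*\le\sup_{\mathbb R}|FG_1\psi|\qquad\text{for all }F\in\mathcal E_a,\tag{4.5}$$

where $G_1=C(1+z^2)^{j+1}G^j\in\mathcal C$. We may assume that $|G_1|\ge\max(|G|,1+t^2)$ on $\mathbb R$.

*Step 2: the weight can be raised to any power.*

Fix an integer $p\ge1$. We claim that

$$|F(i)|\le C\sup_{t\in\mathbb R}\frac{|F(t)|\,|\psi(t)|^p}{(1+t^2)^p}\qquad\text{for all }F\in\mathcal B_{a/4}.\tag{4.6}$$

Let $\eta=a/(12p)$. By F3, choose $M\in\mathcal E_\eta$ with $M(i)\ne0$ and $|MG_1|\le1$ on $\mathbb R$. If $F\in\mathcal B_{a/2}$ and $|F\psi|\le1$, then $FM\in\mathcal E_a$, and $\|FM\|_*\le1$ by (4.5). Lemma 4.3 then gives

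$$|F(i)M(i)|\le|G(0)|,\qquad|FM^2|\le|GM|\le1\ \text{ on }\mathbb R.\tag{4.7}$$

Thus $F\psi\mapsto F(i)$ is a bounded functional on the subspace $\psi\mathcal B_{a/2}$ of $C_0(\mathbb R)$. Let $L$ be its norm. By the Hahn–Banach and Riesz theorems, there is a complex measure $\sigma$ with $|\sigma|(\mathbb R)=L$ and

$$F(i)=\int F\psi\,d\sigma\qquad\text{for all }F\in\mathcal B_{a/2}.$$

By (4.7), the bound $|F\psi|\le1$ implies $|F\psi|\le\min(1,|\psi|/|M|^2)$. Taking the supremum over these $F$ yields

$$|\sigma|(\mathbb R)=L\le\int\min(1,|\psi|/|M|^2)\,d|\sigma|.$$

Consequently $|M|^2\le|\psi|$ holds $|\sigma|$-almost everywhere. In addition, $|M|\le(1+t^2)^{-1}$ on $\mathbb R$.

Now let $F\in\mathcal B_{a/4}$ satisfy $|F|\le(1+t^2)^p|\psi|^{-p}$. Then $FM^{3p}\in\mathcal B_{a/2}$, and $|FM^{3p}|\le1$ holds $|\sigma|$-almost everywhere. Hence $|F(i)|\le L|M(i)|^{-3p}$, which proves (4.6).

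*Step 3: the linear program is bounded.*

Let $\alpha'=\min(\alpha,1)$ and $\lambda=\min(1,a/16)$, and fix an integer $p\ge1+2/\alpha'$. Let $g/\lambda$ be admissible in (2.2), and put $N=\langle g\rangle$. We bound $N$ by a constant independent of $g$.

Apply Lemma 4.2 to $g$ with $b=2\lambda$, and call the resulting function $\Gamma$. It has type $2\lambda$, and $|\Gamma(i)|\ge e^N/6$. For real $t$ and $0<\rho\le1$, the mean value inequality on the circle $|z-t|=\rho$ gives

$$\log|\Gamma(t)|\le\sup_{|z-t|=\rho}Pg(z)+\log\frac{C(1+t^2)}\rho.\tag{4.8}$$

Since $g$ is bounded, taking $\rho=1$ shows that $\Gamma(t)=O(1+t^2)$. Hence

$$F(z)=\Gamma(z)\Big(\frac{\sin\lambda z}{\lambda z}\Big)^2$$

belongs to $\mathcal B_{a/4}$.

By A3, $\psi$ is Hölder continuous with exponent $\alpha'$. For a small constant $c$ and $r=c|\psi(t)|^{1/\alpha'}\le1$, we thus have $g\le\Omega(t)+\log2$ on $[t-r,t+r]$. Choose

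$$\rho=\frac{r^2}{2(1+N)(1+t^2)}.$$

For $|z-t|=\rho$ and $|s-t|>r$, we have $|z-s|\ge|s-t|/2$ and $(1+s^2)/(s-t)^2\le4(1+t^2)/r^2$. Therefore

$$Pg(z)\le\Omega(t)+\log2+16\rho N(1+t^2)r^{-2}\le\Omega(t)+C.$$

By (4.8), $|F(t)|\le C(1+N)(1+t^2)^2|\psi(t)|^{-1-2/\alpha'}$. Then (4.6) gives $e^N\le C(1+N)$, with $C$ independent of $g$. So $N$ is bounded and $I(\psi)<\infty$. ∎

It remains to pass from functions that are nonzero for the Lebesgue measure to functions that are nonzero for the law of $X$.

**Lemma 4.5** *Suppose that $I(\psi)<\infty$.*

*1) If $k\ne0$ belongs to the space (4.4), then $\hat k/\psi\in\mathcal C$ and $\Delta(\hat k/\psi)\subset[-a,a]$.*

*2) If every $h\in\mathcal N$ vanishes almost everywhere on a set $D$ of positive measure, then $1/\psi\in\mathcal C$. With $\Delta(1/\psi)=[c_1,c_2]$, the set $D$ lies in $[-a-c_1,a-c_2]$ up to a null set.*

*Proof.* By Lemma 4.4, Lemma 4.3 applies. Let $\kappa_n*f\to k$ in $L^1_\beta$, with $\hat\kappa_n\in\mathcal E_a$. Since $|F|\le e^\Phi\|F\|_*$ on $\mathcal E_a$, the $\hat\kappa_n$ converge locally uniformly to an entire function $F$. It satisfies $F\psi=\hat k$ on $\mathbb R$ and $|F|\le\|k\|_\beta\,e^{P\Phi+a|y|}$. As $P\Phi(iy)=o(|y|)$, part 1 follows from F2.

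For part 2, let $D_0\subset D$ be bounded with positive measure, and let $z_0\in\mathbb C$. The function $k(x)=e^{-iz_0x}1_{D_0}(x)$ belongs to the space (4.4), and $\hat k(z_0)\ne0$. By part 1, $1/\psi=(\hat k/\psi)/\hat k$ has a meromorphic extension with no pole at $z_0$. Since $z_0$ is arbitrary, this extension is entire, and it lies in $\mathcal C$ by F2. Finally, $\Delta(\hat k)+[c_1,c_2]\subset[-a,a]$ for every choice of $D_0$, which gives the inclusion. ∎

We can now prove the theorem. If $I(\psi)=\infty$, translate so that $S$ contains some interval $[-a,a]$, and apply Lemma 4.4.

If $I(\psi)<\infty$, translate so that $[-a,a]$ is the convex hull of $S$. Suppose that $X$ were $\beta$-complete. Then every $h\in\mathcal N$ would vanish almost everywhere on the set where the density of $X$ is positive. By Lemma 4.5, $X$ would lie almost surely in an interval of length at most $2a$. But the support of $X$ contains $-a+e_1$ and $a+e_2$ for any $e_1<e_2$ in the support of $\varepsilon$. This is a contradiction. ∎

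### 4.3 Proposition 2.3

By rescaling, we may take $\ell=2\pi$. For positive integers $N_j$, $j\ge1$, let $\gamma_j$ be the centered normal density with standard deviation $e^{N_j}$. By the assumption on $\Theta$, we can choose them so that $N_{j+1}\ge2N_j$ and

$$\int\Theta(|x|)\gamma_j(x)dx\le\exp(2^{-j}N_j).$$

For $N_j\le n<N_{j+1}$, put $a_n=n^{-2}\exp(-2^{-j}N_j)$. With a normalizing constant $c$, let

$$f(x)=c\sum_{j\ge1}\ \sum_{N_j\le n<N_{j+1}}a_n(1+\cos nx)\gamma_j(x).$$

Then $f>0$, $\mathbb E\,\Theta(|\varepsilon|)<\infty$, $\psi>0$, and $\psi(\pm n)\ge ca_n/2$ for $n\ge N_1$.

Suppose that $S$ is shorter than $2\pi$. The sequence $\log(1/a_n)$ is nondecreasing, and $\sum n^{-2}\log(1/a_n)<\infty$. By F4, there is a nonzero smooth $u$, supported in an interval disjoint from $S+2\pi\mathbb Z$, with $\sum_n|\hat u(n)|/\psi(n)<\infty$. The function

$$h(x)=\frac1{2\pi}\sum_{n\in\mathbb Z}\frac{\hat u(-n)}{\psi(n)}e^{inx}$$

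is bounded and nonzero. Its image $Th$ is the periodization of $u$, which vanishes on $S$.

Suppose now that $S$ is longer than $2\pi$, and let $h$ be bounded with $Th=0$ on $S$. Then $d(v)=Th(v+2\pi)-Th(v)$ vanishes on a nondegenerate compact interval $K$. We show that $d=0$ by S. Bernstein's quasi-analyticity argument. We have

$$d(v)=c\sum_{j,n}a_n\int h(x)\big(1+\cos n(x-v)\big)\big[\gamma_j(x-v-2\pi)-\gamma_j(x-v)\big]dx.$$

Fix $m$. Since $\int|\gamma_j'|\le e^{-N_j}$, the terms with $j\ge m$ contribute at most $Ce^{-N_m}$ on $\mathbb R$. The other terms sum to an entire function $d_m$. It is bounded by $Ce^{N_m}$ on the strip $|y|\le1$ and by $Ce^{-N_m}$ on $K$.

Let $\varpi$ be the harmonic measure of $K$ in the strip slit along $K$. The two-constants theorem gives

$$|d_m(v)|\le C\exp\big(N_m(1-2\varpi(v))\big).$$

Letting $m\to\infty$, we find that $d(v)=0$ wherever $\varpi(v)>1/2$. This includes a real neighborhood of $K$ whose width depends only on the length of $K$. Sliding $K$ along the line gives $d=0$ on $\mathbb R$. So $Th$ is $2\pi$-periodic and vanishes on a full period. By F1, $h=0$. ∎

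### 4.4 Theorem 2.4

Take $s=0$, and let $e_0\ge-\infty$ be the lower endpoint of the support of $\varepsilon$. If $\mathbb P(X\in B)=0$, then $T1_B=0$ on $[0,\infty)$. Integrating over this half-line gives $\int_B\mathbb P(\varepsilon\le x)dx=0$. Hence the law of $X$ is equivalent to the Lebesgue measure on $(e_0,\infty)$.

If $e_0$ is finite, $e^{-ie_0z}\psi(z)$ is bounded and analytic in the upper half-plane, so $J(\psi)<\infty$. The theorem of Nyman (1950) states that the translates $f(\cdot-v)$, $v\ge0$, span a dense subspace of $L^1(e_0,\infty)$ if and only if $\psi$ has no zero in the closed upper half-plane. The result follows by duality. We now suppose that $e_0=-\infty$.

If $J(\psi)<\infty$, let $O$ be the outer function in the Hardy space $H^1$ of the upper half-plane with modulus $|\psi(t)|/(1+t^2)$. The function $h(x)=\int e^{itx}O(t)\psi(t)^{-1}dt$ is bounded, continuous and nonzero. For $v\ge0$ we have $Th(v)=\int e^{itv}O(t)dt=0$. So $X$ is not boundedly complete.

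Finally, let $J(\psi)=\infty$, and suppose that $u=Th$ vanishes on $[0,\infty)$ for some bounded $h\ne0$. By F1, $\mathcal Lu(z_0)\ne0$ at some point $z_0$ of the upper half-plane. For $\kappa\in L^1(0,\infty)$, Fubini's theorem gives $\mathcal Lu_\kappa(z_0)=\hat\kappa(z_0)\mathcal Lu(z_0)$. Therefore

$$|\hat\kappa(z_0)|\le C\|\kappa*f\|_{L^1}.\tag{4.9}$$

We construct functions $\kappa$ that violate (4.9).

*A regularized weight.* Let $K=\mathbb E\varepsilon^2\ge\sup|\psi''|$ and $w=c_0(|\psi|^2+|\psi'|^4)^{1/4}$. Differentiation gives $|w'|\le c_0(K+1/2)$. Take $c_0$ so small that $w\le1$, $|w'|\le1/10$ and $c_0^{-4}\ge(K+1)^4+(2K+2)^2$. Choose points $t_j$, $j\in\mathbb Z$, with $t_{j+1}=t_j+\ell_j$, where $\ell_j=w(t_j)$. The intervals $[t_j,t_{j+1}]$ cover $\mathbb R$, and $w$ is comparable to $\ell_j$ within distance $4\ell_j$ of $t_j$.

If $|\psi'(t_j)|\ge(K+1)\ell_j$, some real projection of $\psi$ has derivative at least $\ell_j$ on $[t_j,t_{j+1}]$. Otherwise $|\psi(t_j)|\ge(2K+2)\ell_j^2$, and $|\psi|\ge\ell_j^2$ on that interval. In both cases $|\psi(t)|\ge\ell_j|t-t_j^*|$ on the interval, for one of its points $t_j^*$. The mean of $\Omega$ over the interval is thus at most $2\log(1/\ell_j)+2$. Since $J(\psi)=\infty$, it follows that $\langle\log(1/w)\rangle=\infty$.

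*The test functions.* Let $\chi\in C_c^\infty$ equal $1$ near $0$, with $0\le\chi\le1$. For $R\ge1$, put

$$g(t)=\tfrac12\chi(t/R)\log(1/w(t)),\qquad N=\langle g\rangle.$$

Then $g+|g'|\le C/w$, and $N\to\infty$ as $R\to\infty$. Let $\tilde g$ be the Hilbert transform of $g$, and define in the upper half-plane

$$F(z)=(z+i)^{-3}\exp\big(Pg(z)+iP\tilde g(z)\big).$$

This function lies in $H^2$, and its boundary function has a square integrable derivative. So $F=\hat\kappa$ with $\kappa\in L^1(0,\infty)$. By Harnack's inequality, $|F(z_0)|\ge ce^{cN}$.

Let $\chi_j$ be the piecewise linear partition of unity with nodes $t_j$. Its support $B_j=[t_{j-1},t_{j+1}]$ lies within distance $2\ell_j$ of $t_j$. Split $g$ by a cutoff that equals $1$ within distance $3\ell_j$ of $t_j$ and $0$ beyond $4\ell_j$. The derivative of the near part has $L^2$ norm at most $C\ell_j^{-3/2}$, and so has its Hilbert transform. On $B_j$, the derivative of the Hilbert transform of the far part is bounded by

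$$\int_{|s-t|\ge\ell_j}\frac{g(s)}{(s-t)^2}ds\le CN(1+t_j^2)\ell_j^{-2}.$$

Hence $\|g'+i\tilde g'\|_{L^2(B_j)}\le C(1+N)(1+t_j^2)\ell_j^{-3/2}$.

On $B_j$ we also have $|F|\le C\ell_j^{-1/2}(1+|t_j|)^{-3}$, $|\psi|\le C\ell_j^2$ and $|\psi'|\le C\ell_j$. These bounds give

$$\|\chi_jF\psi\|_{L^2}\le\frac{C\ell_j^2}{(1+|t_j|)^3},\qquad\|(\chi_jF\psi)'\|_{L^2}\le\frac{C(1+N)}{1+|t_j|}.$$

Apply Carlson's inequality $\|k\|_{L^1}^2\le C\|\hat k\|_{L^2}\|\hat k'\|_{L^2}$ to each piece and sum:

$$\|\kappa*f\|_{L^1}\le C(1+N)^{1/2}\sum_j\frac{\ell_j}{(1+|t_j|)^2}\le C(1+N)^{1/2}.$$

The constants do not depend on $R$. For large $R$ this contradicts (4.9). ∎

### 4.5 Corollary 2.5

Suppose that $J(\psi)=\infty$. Since $\Omega$ is even and nondecreasing on $[0,\infty)$, we have $\sum_{j\ge0}2^{-j}\Omega(2^j)=\infty$. Take a nonzero $\chi\in C_c^\infty(1,2)$ with $0\le\chi\le1$, and let

$$g(t)=c\sum_{j=0}^m\min\big(\Omega(2^j),2^j\big)\chi(2^{-j}t).$$

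The function $\Lambda[\chi(2^{-j}\cdot)]$ is at most $C2^{-j}$ on $(2^j,2^{j+1})$ and is nonpositive elsewhere. So $g$ is admissible in (2.2) for a small $c$ independent of $m$. Moreover, $\langle g\rangle$ is at least a constant times $\sum_{j\le m}\min(2^{-j}\Omega(2^j),1)$, which diverges. Thus $I(\psi)=\infty$, and Lemma 4.4 gives part 1.

Suppose that $J(\psi)<\infty$ and $S\ne\mathbb R$. By F4, there is a nonzero smooth $u$, supported outside $S$, with $|\hat u(t)|\le|\psi(t)|/(1+t^2)$. Then $h(x)=(2\pi)^{-1}\int e^{itx}\hat u(-t)\psi(t)^{-1}dt$ is bounded and nonzero, and $Th=u$. Since $f>0$, $h(X)$ is not almost surely zero. The converse is Proposition 2.1. ∎

### 4.6 Theorem 3.1 and Proposition 3.2

Translate so that $S=[-a,a]$. The average $\int\varphi k$ is identified if and only if $k$ belongs to the space (4.4). The necessary condition in Proposition 3.2 is therefore part 1 of Lemma 4.5.

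For sufficiency, let $F=\hat k/\psi\in\mathcal C$ with $\Delta(F)\subset(-a,a)$. Take $h\in\mathcal N$, and set $u=Th$ and $w(v)=\int h(v+x)k(x)dx$. We must show that $w(0)=0$.

For small $\eta$, F3 and the Paley–Wiener theorem give a nonzero $M=\hat m\in\mathcal E_\eta$ with $MF=\hat\kappa\in\mathcal E_a$. Then $m*k=\kappa*f$, so $w_m=u_\kappa$. By (4.3),

$$M\,(\mathcal Lw-F\mathcal Lu)=R\quad\text{off }\mathbb R,$$

where $R\in\mathcal B_\eta$ is the double integral in (4.3). Since $M$ can be chosen nonzero at any given real point, $\Gamma=\mathcal Lw-F\mathcal Lu$ extends to an entire function. It lies in $\mathcal C$ by F2.

Along the imaginary axis, $\mathcal Lw$ tends to zero. So does $F\mathcal Lu$, exponentially fast, because $\mathcal Lu(iy)=O(e^{-a|y|})$ and $F$ has type less than $a$. By F2, $\Gamma$ has type zero. An entire function of exponential type zero that is bounded on a line is constant, so $\Gamma=0$. Hence

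$$w(0)=\lim_{y\to+\infty}y\,\mathcal Lw(-iy)=\lim_{y\to+\infty}y\,F(-iy)\mathcal Lu(-iy)=0.$$

This proves Proposition 3.2.

We turn to Theorem 3.1. Case 1 follows from Lemma 4.4. In case 2, $I(\psi)\le J(\psi)<\infty$, so the first two cases are exclusive. The necessity of the inclusion is part 2 of Lemma 4.5. For its sufficiency, let $k\ne0$ be smooth with compact support in $(-a-c_1,a-c_2)$. By F2, $\hat k/\psi\in\mathcal C$ and $\Delta(\hat k/\psi)\subset(-a,a)$. Proposition 3.2 gives $\int hk=0$ for all $h\in\mathcal N$, so every such $h$ vanishes almost everywhere on that interval.

In case 3, either $\psi$ has a real zero, which was treated in Section 4.1, or $I(\psi)<\infty$ and $1/\psi\notin\mathcal C$. In the latter situation, part 2 of Lemma 4.5 gives the conclusion. ∎
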